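\documentclass[11pt,parskip=half]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}[lemma]{Remark}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\LX}{\mathfrak{L}^{X}}

\title{On the non-extendibility of exchangeable extreme-value copulas: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Scherer proved that the symmetric stable tail dependence functions in dimension $n\geq 2$ form a simplex, and that an extreme point whose parameter vector has distinct positive entries has no symmetric extension to a higher dimension. We derive the non-extendibility from three values of the function and three linear equations. It suffices that the two largest entries of the parameter vector are distinct and positive. We also give short proofs of the simplex property and of their necessary conditions for infinite extendibility in the bivariate case. The only input from extreme-value theory is the spectral representation, without its uniqueness part.
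\end{abstract}

\section{Introduction}

An exchangeable law in dimension $n$ need not be a margin of an exchangeable law in dimension $d>n$. Deciding whether it is one is the extendibility problem, see \cite{KY} for the general theory. We study this problem within the family of extreme-value copulas. Such a copula $C$ is described by its \emph{stable tail dependence function} $\ell(\vec x)=-\log C(e^{-x_1},\ldots,e^{-x_d})$, $\vec x\in[0,\infty)^d$, and it is exchangeable precisely when $\ell$ is symmetric. We write $\LX_d$ for the set of symmetric stable tail dependence functions in dimension $d$, and $\LX_{n,d}\subset\LX_n$ for the set of their $n$-margins $\ell(x_1,\ldots,x_n,0,\ldots,0)$. A function which lies in $\LX_{n,d}$ for all $d\geq n$ is called \emph{infinitely extendible}.

The infinitely extendible functions are characterized in \cite{MS14} and \cite{Mai19}, and the finite-dimensional picture is due to \cite{MS19}. For $\vec q$ in the unit simplex $S_d:=\{\vec q\in[0,1]^d: q_1+\ldots+q_d=1\}$ they consider
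\[
\ell^{(d)}_{\vec q}(\vec x):=\frac{1}{(d-1)!}\sum_{\sigma}\max_{1\leq i\leq d}\{x_i\,q_{\sigma(i)}\},
\]
where $\sigma$ runs through the permutations of $\{1,\ldots,d\}$. Their main result has two parts.
\begin{itemize}
\item[(A)] For $d\geq2$, the set $\LX_d$ is a simplex whose extreme points are the $\ell^{(d)}_{\vec q}$, with $\vec q\in S_d$ taken up to permutation.
\item[(B)] If $d>n\geq 2$ and the entries of $\vec q\in S_n$ are distinct and positive, then $\ell^{(n)}_{\vec q}\notin\LX_{n,d}$.
\end{itemize}
For $n=2$, part (B) settled the question whether every exchangeable bivariate extreme-value copula is infinitely extendible. The purpose of this article is a simpler proof of this result, above all of part (B).

\subsection{What makes the proof shorter?}

The proof of (B) in \cite[Lemma 2.5]{MS19} is the only one known to us. It computes the Pickands measure of a margin by two changes of measure, and it relies on the uniqueness and the exchangeability of Pickands measures. It then compares supports in dimensions $n$ and $d$, rules out zero and tied components, and finally exhibits more than $n!$ support points.

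We never determine a Pickands measure in the proof of (B). Let $s$ be the ratio of the second largest to the largest entry of $\vec q$. The values of $\ell^{(n)}_{\vec q}$ at the three points
\[
(0,1,\ldots,1),\qquad (s,1,\ldots,1),\qquad (1,1,\ldots,1)
\]
force, in every spectral representation, the second largest component to be $s$ times the largest. An extension would thus produce numbers $z_1\geq z_2\geq z_3$ with $z_1>0$ and
\[
z_2=s\,z_1,\qquad z_3=s\,z_1,\qquad z_3=s\,z_2,
\]
which is impossible for $0<s<1$. The remaining entries of $\vec q$ play no role, so the hypothesis of (B) is weakened along the way.

\subsection{Which ideas are borrowed?}

Comparing different $n$-subvectors of a single spectral point is an idea of \cite{MS19}, and so is the averaging over permutations in the proof of (A). Our change to (A) is the more modest one: an explicit inversion replaces their appeal to the uniqueness theorem.

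It is known that expectations of non-negative $1$-homogeneous functions do not depend on the chosen spectral representation, see \cite{MSS} and \cite[Lemma 3.2]{HK}. Lemmas \ref{ratio} and \ref{toptwo} are explicit instances of this principle, which we prove directly. The weighted law in Lemma \ref{ratio} is a standard object, see \cite{DEO}. A precursor of the way we use Lemma \ref{toptwo} is the description of all spectral representations of the maximum norm in \cite[Proposition 2.7]{FS}. Section \ref{sec_inf} adapts the classical proof that $d$ exchangeable variables have correlation at least $-1/(d-1)$, see \cite{Aldous}. The complex exponents with real part $1/2$ used there also appear in the symmetry criteria of \cite{MoS}.

\subsection{Outline and notations}

Section \ref{sec_simplex} proves (A) and Section \ref{sec_imp} proves (B). They can be read independently. Section \ref{sec_inf} treats the remaining result of \cite{MS19}, a necessary condition for infinite extendibility when $n=2$.

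We denote by $z_{[1]}\geq z_{[2]}$ the two largest components of a vector $\vec z$, counted with multiplicity. Since $\ell^{(d)}_{\vec q}$ does not depend on the order of the entries of $\vec q$, we may take $\vec q$ from $T_d:=\{\vec q\in S_d: q_1\geq\ldots\geq q_d\}$. The letter $\Sigma$ denotes a uniformly distributed random permutation.

\section{Symmetric stable tail dependence functions}

We use the classical spectral representation, see \cite{Pickands,deHaan}: a function $\ell$ on $[0,\infty)^d$ is a stable tail dependence function if and only if
\begin{equation}\label{gen}
\ell(\vec x)=\IE\big[\max\{x_1Z_1,\ldots,x_dZ_d\}\big]
\end{equation}
for a random vector $\vec Z$ with non-negative components of unit mean, and one can then choose $\vec Z=d\,\vec Q$ with $\vec Q$ taking values in $S_d$. As in \cite{FS}, any $\vec Z$ in (\ref{gen}) is called a \emph{generator} of $\ell$. For example, $d\,(q_{\Sigma(1)},\ldots,q_{\Sigma(d)})$ generates $\ell^{(d)}_{\vec q}$. Setting $d-n$ arguments in (\ref{gen}) to zero and using symmetry, we see:
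\begin{itemize}
\item[(M)] If $\vec Z$ generates $\ell\in\LX_d$, then any $n$ components of $\vec Z$, in any order, generate the $n$-margin of $\ell$.
\end{itemize}

\subsection{The simplex: Parametrization and inversion}\label{sec_simplex}

Let $d\geq 2$. A partial derivative of $\ell$ reveals the ratios between the components of a generator.

\begin{lemma}[Ratios of a generator]\label{ratio}
If $\vec Z$ generates $\ell$, the probability measure
\[
\rho(B):=\IE\big[Z_1\,\I_{\{Z_1>0,\ (Z_2/Z_1,\ldots,Z_d/Z_1)\in B\}}\big]
\]
on $[0,\infty)^{d-1}$ depends only on $\ell$.
\end{lemma}
\begin{proof}
Let $y_2,\ldots,y_d>0$ and $M:=\max_{j\geq2}Z_j/y_j$. At $t=1$ the function $t\mapsto\max\{tZ_1,M\}$ has right derivative $Z_1\I_{\{M\leq Z_1\}}$, and its difference quotients lie in $[0,Z_1]$. By dominated convergence, $\rho([0,y_2]\times\ldots\times[0,y_d])$ is the right derivative of $t\mapsto\ell(t,1/y_2,\ldots,1/y_d)$ at $t=1$. These values determine $\rho$.
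\end{proof}

We equip probability measures with the weak topology and $\LX_d$ with that of pointwise convergence.

\begin{lemma}[Part (A): $\LX_d$ is a simplex]\label{simplex}
The map $\nu\mapsto\ell_\nu:=\int\ell^{(d)}_{\vec q}\,\nu(\mathrm d\vec q)$ is an affine homeomorphism from the probability measures on $T_d$ onto $\LX_d$. Hence $\LX_d$ is a simplex with extreme points $\ell^{(d)}_{\vec q}$, $\vec q\in T_d$.
\end{lemma}
\begin{proof}
Let $\vec R$ have law $\nu$ and be independent of $\Sigma$, and put $Z_i:=d\,R_{\Sigma(i)}$. Then $\IE[Z_i\,|\,\vec R]=1$ and $\vec Z$ generates $\ell_\nu$, so $\ell_\nu\in\LX_d$.

To invert the map, let $\pi(\vec y)\in T_d$ be the vector $(1,\vec y)$, sorted and divided by its sum. On $\{Z_1>0\}$ we have $\pi(Z_2/Z_1,\ldots,Z_d/Z_1)=\vec R$. For Borel sets $B\subset T_d$ this gives
\[
\rho\big(\pi^{-1}(B)\big)=\IE\big[Z_1\,\I_{\{\vec R\in B\}}\big]=\nu(B),
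\]
so $\ell_\nu$ determines $\nu$ by Lemma \ref{ratio}.

To see that the map is onto, let $\ell\in\LX_d$ have generator $d\,\vec Q$ with $\vec Q\in S_d$. Averaging (\ref{gen}) over all permutations of $\vec x$ yields $\ell=\IE[\ell^{(d)}_{\vec Q}]=\ell_\nu$, where $\nu$ is the law of the sorted vector $\vec Q$.

This affine bijection is continuous on a compact set, hence a homeomorphism. The probability measures on $T_d$ form a simplex whose extreme points are the Dirac measures, and the last claim follows.
\end{proof}

\subsection{Extreme points without an extension}\label{sec_imp}

Part (B) rests on the following identity.

\begin{lemma}[The two largest components]\label{toptwo}
Let $n\geq2$, $\ell\in\LX_n$, and $\psi(s):=n\,\ell(s,1,\ldots,1)-(n-1)\,\ell(1,\ldots,1)$. For every generator $\vec Z$ of $\ell$ and every $s\in[0,1]$,
\begin{align}
\IE\big[\max\{sZ_{[1]},Z_{[2]}\}\big]&=\psi(s),\label{psi}\\
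\IE\big[\,|Z_{[2]}-sZ_{[1]}|\,\big]&=2\,\psi(s)-s\,\psi(1)-\psi(0).\label{abs}
\end{align}
\end{lemma}
\begin{proof}
Multiply the $i$-th component of $\vec Z$ by $s$ and take the maximum of the resulting vector. By symmetry of $\ell$, this has mean $\ell(s,1,\ldots,1)$ for each $i$. The $n$ maxima add up to $\max\{sZ_{[1]},Z_{[2]}\}+(n-1)Z_{[1]}$, where the first term comes from one index at which $\vec Z$ is largest. Since $\IE[Z_{[1]}]=\ell(1,\ldots,1)$, we obtain (\ref{psi}). Now (\ref{abs}) follows from $|u-v|=2\max\{u,v\}-u-v$ and from (\ref{psi}) at $s$, $1$, and $0$.
\end{proof}

\begin{lemma}[Part (B): Non-extendibility]\label{main}
Let $d>n\geq2$ and $\vec q\in T_n$ with $q_1>q_2>0$. Then $\ell^{(n)}_{\vec q}\notin\LX_{n,d}$.
\end{lemma}
\begin{proof}
Put $s:=q_2/q_1\in(0,1)$. The generator $n\,(q_{\Sigma(1)},\ldots,q_{\Sigma(n)})$ of $\ell^{(n)}_{\vec q}$ satisfies $Z_{[2]}=sZ_{[1]}$. By (\ref{abs}), every generator of $\ell^{(n)}_{\vec q}$ satisfies this relation almost surely.

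Suppose that $\ell^{(n)}_{\vec q}$ is the $n$-margin of an element of $\LX_d$ with generator $\vec W$. By (M), almost surely all $n$-subvectors of $\vec W$ satisfy the relation. Since $\IE[W_1]=1$, there is a non-zero realization with this property. Sort it as $z_1\geq\ldots\geq z_d$. Deleting from $(z_1,\ldots,z_{n+1})$ the entry $z_3$, $z_2$, or $z_1$ gives, respectively,
\[
z_2=s\,z_1,\qquad z_3=s\,z_1,\qquad z_3=s\,z_2 .
\]
Hence $s\,z_1=s^2z_1$, contradicting $z_1>0$ and $0<s<1$.
\end{proof}

This completes the proof of (A) and (B). Some restriction on $\vec q$ is needed in Lemma \ref{main}, since $(1,0,\ldots,0)$ and $(1/n,\ldots,1/n)$ give independence and comonotonicity, which are infinitely extendible.

\cite{MS19} also record that $\bigcap_{d\geq n}\LX_{n,d}\subsetneq\LX_{n,n+k}\subsetneq\LX_n$ for $k\geq1$. Identity (\ref{psi}) shows that in fact every additional dimension makes the set smaller.

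\begin{lemma}[All inclusions are proper]\label{chain}
For $d\geq n\geq2$ we have $\LX_{n,d+1}\subsetneq\LX_{n,d}$.
\end{lemma}
\begin{proof}
The inclusion follows by taking margins. Let $\vec q\in T_d$ be proportional to $(1,1/2,\ldots,2^{1-d})$, and let $\ell$ be the $2$-margin of $\ell^{(d)}_{\vec q}$. Its generator $d\,(q_{\Sigma(1)},q_{\Sigma(2)})$ satisfies
\[
2^{1-d}Z_{[1]}\leq Z_{[2]}\leq Z_{[1]}/2\quad\text{almost surely.}
\]
By (\ref{psi}), these bounds are equivalent to $\psi(2^{1-d})=\psi(0)$ and $\psi(1/2)=\psi(1)/2$, so they hold for every generator of $\ell$. If the $n$-margin of $\ell^{(d)}_{\vec q}$ belonged to $\LX_{n,d+1}$, then (M) would yield numbers $z_1\geq\ldots\geq z_{d+1}$ with $z_1>0$, any two of which obey the bounds. But then $2^{1-d}z_1\leq z_{d+1}\leq z_d/2\leq\ldots\leq2^{-d}z_1$, a contradiction.
\end{proof}

\section{Infinite extendibility in the bivariate case}\label{sec_inf}

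For completeness we recover \cite[Lemma 3.2]{MS19}, which is not needed for (A) or (B). The original proof uses the representation theorem of \cite{Mai19}. Expanding a square is enough, and it removes the assumption of finite support from part (a).

\begin{lemma}[Necessary conditions]\label{nec}
Let $Q$ be a random variable on $[0,1]$ with the same law as $1-Q$. Assume that the function $\ell\in\LX_2$ generated by $(2Q,2(1-Q))$ is infinitely extendible, and let $0<q<1$.
\begin{itemize}
\item[(a)] We have $2\sqrt{q(1-q)}\;\IP(Q=q)\leq\IP(Q=1/2)$.
\item[(b)] If $Q$ has a density $f$ which is continuous on $(0,1)$, then $8\,(q(1-q))^{3/2}f(q)\leq f(1/2)$.
\end{itemize}
\end{lemma}
\begin{proof}
Define a finite measure on $\mathbb R$ and its Fourier transform by
\[
m(B):=\IE\Big[2\sqrt{Q(1-Q)}\;\I_{\{0<Q<1,\ \log(Q/(1-Q))\in B\}}\Big],\qquad
\hat m(t):=\int e^{\mathrm itv}\,m(\mathrm dv).
\]
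Fix $t\in\mathbb R$, let $w:=1/2+\mathrm it$, and set $0^w=0^{\bar w}:=0$. As $w+\bar w=1$, every generator of $\ell$ satisfies $\IE[Z_1^wZ_2^{\bar w}]=\int y^{\bar w}\rho(\mathrm dy)$, with $\rho$ from Lemma \ref{ratio}. The generator $(2Q,2(1-Q))$ shows that this common value is $\hat m(t)$. If $\vec W$ generates an extension of $\ell$ in $\LX_d$, then (M) gives
\[
0\leq\IE\big[\,|W_1^w+\ldots+W_d^w|^2\big]=d+d(d-1)\,\hat m(t).
\]
Letting $d\to\infty$ shows $\hat m(t)\geq0$. Consequently, for $u\in\mathbb R$, $\varepsilon>0$, and a standard normal variable $N$,
\[
g_\varepsilon(u):=\int e^{-(v-u)^2/(2\varepsilon^2)}\,m(\mathrm dv)
=\IE\big[e^{-\mathrm iuN/\varepsilon}\,\hat m(N/\varepsilon)\big]
\leq\IE\big[\hat m(N/\varepsilon)\big]=g_\varepsilon(0).
\]
Take $u=\log(q/(1-q))$. As $\varepsilon\to0$ we obtain $m(\{u\})\leq m(\{0\})$, which is (a). In case (b), the measure $m$ has the continuous density $h(u)=2\,(q(1-q))^{3/2}f(q)$, because $\mathrm dq/\mathrm du=q(1-q)$. Dividing by $\varepsilon\sqrt{2\pi}$ before passing to the limit gives $h(u)\leq h(0)$, which is (b).
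\end{proof}

\section{Conclusion}

The non-extendibility theorem of \cite{MS19} follows from one identity for the two largest components of a generator, and it holds whenever the two largest entries of the parameter vector are distinct and positive. The same identity separates $\LX_{n,d+1}$ from $\LX_{n,d}$ for all $d\geq n\geq2$. The simplex property is obtained by differentiating $\ell$ once, and the bivariate conditions for infinite extendibility follow from the non-negativity of a Fourier transform.

\end{document}
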